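# Instance-Optimal Gaussian Mixture Reduction via Adaptive Moment Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixture reduction replaces a mixture that has many components by one that has few. It underlies coresets for kernel density estimates and the learning of small mixture models. Known guarantees concern the worst input in a class, or need more components as the error shrinks. They do not show that the output is competitive with the best small mixture for the given input. We prove such a guarantee for location mixtures in any fixed dimension $d$. A deterministic algorithm, using polynomially many real operations, reweights $O_{d,\eta}(m)$ of the input components. Its error is at most $1+\eta$ times that of the best $m$-component approximation with free centers and weights. One output achieves this in every $L^p$ norm and, after normalization, in total variation. As applications, we characterize the total variation and sup-norm approximation rates of every mixing distribution, and we learn $m$-component location mixtures agnostically with $O_d(m)$ components.

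## 1 Introduction

Gaussian location mixtures are a standard representation of densities. They include Gaussian kernel density estimates, smoothed particle approximations, and the marginal densities of the normal-means model. The cost of storing or evaluating a mixture grows with its number of components, so one often has to replace a large mixture by a small one.

How small the replacement can be depends strongly on the input. Centers that form a few tight clusters, or lie near a curve, can be compressed much further than centers that fill a region. The natural benchmark is therefore the best $m$-component approximation of the mixture at hand. Finding it is a nonconvex problem.

Many reduction methods exist, based on merging components (Runnalls, 2007), discrepancy (Phillips and Tai, 2018; Tai, 2020), or local moment matching (Zhang, 2009; Ma et al., 2024). Some have optimal worst-case rates, but such rates can be far from the benchmark on a particular input. Methods that do compare with the best $m$-component mixture lose factors that grow with the accuracy (Bhaskara et al., 2015; Liu et al., 2022). Ma et al. (2024, Section 1.3) note that convergence rates and optimal approximators for mixture reduction remain unknown.

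We settle both questions for location mixtures in fixed dimension, up to constant factors. For every input $f$, every $m$ and every $\eta\in(0,1]$, we construct a nonnegative combination $\hat f$ of at most $C_d\,\eta^{-3d-3}m$ input components such that

$$
\|f-\hat f\|_p\le(1+\eta)\inf_{g\text{ with }m\text{ components}}\|f-g\|_p\qquad\text{for all }p\in[1,\infty].
$$

No separation, boundedness or tail condition is needed, and the size does not depend on how small the optimal error is. The construction is a positive quadrature rule whose matched moments are adapted to the input. Its analysis rests on two inequalities. The first bounds an entire function by a Gaussian process posterior variance. The second shows that a combination of $m$ Gaussians is concentrated on a set of volume $O(m)$, however strongly its terms cancel.

We give two applications. First, the optimal total variation and sup-norm errors of any mixing distribution are determined by the eigenvalues of one kernel operator. Second, $m$-component location mixtures can be learned agnostically with $O_d(m)$ components and error $16\,\mathrm{OPT}+\varepsilon$, at polynomial cost.

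## 2 Background

**Gaussian mixture reduction.** Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. For a finite signed measure $\sigma$, write $f_\sigma=\phi*\sigma$. Any other common covariance reduces to this case by a linear change of variables. For a probability measure $\mu$ and $m\ge1$, the benchmark is

$$
E_{m,p}(\mu)=\inf\{\|f_\mu-f_Q\|_p:\ Q\text{ is a signed measure with at most }m\text{ atoms}\}.
$$

The case $p=\infty$ is the usual criterion for kernel density coresets. For probability densities, $\mathrm{TV}(f,g)=\frac12\|f-g\|_1$.

A *cube* is a set $B_j=j+[-\frac12,\frac12)^d$ with $j\in\mathbb Z^d$. The letter $C$ denotes a constant that depends only on $d$ and may change between occurrences. In particular, it never depends on $p$. The constants $C_1,C_2,C_3$ also depend only on $d$, and are fixed.

**Kernel spectrum and posterior variance.** We use the kernel

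$$
k(x,x')=\exp(-|x-x'|^2/16).
$$

For a finite measure $\rho\ge0$, let $\lambda_1(\rho)\ge\lambda_2(\rho)\ge\cdots$ be the eigenvalues of its integral operator on $L^2(\rho)$, padded with zeros. They sum to $\rho(\mathbb R^d)$ and do not increase when $\rho$ is restricted to a subset. Put $\tau_m(\rho)=\sum_{j>m}\lambda_j(\rho)$.

For a finite set $X$, the noiseless posterior variance is

$$
v_X(x)=1-k(x,X)k(X,X)^{-1}k(X,x)\in[0,1].
$$

For any feature map of $k$, this is the squared distance from the feature of $x$ to the span of the features of $X$. It vanishes exactly on $X$.

**Two classical theorems.** We use the following results.

*Tchakaloff's theorem* (see Bayer and Teichmann, 2006). Let $\rho\ge0$ be a finite measure carried by a measurable set $\Omega$, and fix finitely many integrable functions. Some finitely supported nonnegative measure on $\Omega$ gives each of them the same integral as $\rho$.

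*The Ohsawa–Takegoshi theorem for a point* (Ohsawa and Takegoshi, 1987; Ohsawa, 1988). If $\varphi$ is plurisubharmonic on $\mathbb C^d$ and $\varphi(0)>-\infty$, there is an entire function $G$ with

$$
G(0)=1,\qquad\int_{\mathbb C^d}\frac{|G(z)|^2e^{-\varphi(z)}}{(1+|z|^2)^{d+2}}\,dz\le Ce^{-\varphi(0)}.\tag{1}
$$

Here $dz$ is Lebesgue measure. We only need $\varphi=\frac1{16}\log|\Psi|$ with $\Psi$ entire.

## 3 Bounding the Optimal Error with Low-Rank Operators

To compete with an unknown optimal mixture, we need to know what $m$ Gaussians cannot do. A linear map sends each Gaussian to a rank-one operator, and hence each $m$-component mixture to an operator of rank at most $m$. This gives the following bounds. All proofs are in the supplementary material.

**Lemma 3.1.** *Let $\rho\ge0$ be a finite measure, let $Q$ be a signed measure with at most $m$ atoms, and put $\xi=f_\rho-f_Q$. Then, for all $p\in[1,\infty]$,*

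$$
\tau_m(\rho)\le2^{d/2}\|\xi\|_1,\qquad\lambda_{m+1}(\rho)\le C\|\xi\|_\infty,\qquad m^{1/p}\lambda_{2m}(\rho)\le C\|\xi\|_p.
$$

The eigenvalues also limit the number of heavy cubes. Let $b_1\ge b_2\ge\cdots$ be the masses $\mu(B_j)$ in decreasing order.

**Lemma 3.2.** *There is a positive integer $C_1$ such that $b_{C_1r}\le C\lambda_r(\mu)$ for all $r\ge1$.*

These two lemmas lose constant factors. To reach the factor $1+\eta$, we show that few Gaussians can do almost nothing about mass that is spread out.

**Lemma 3.3.** *Let $g=f_Q$, where $Q$ is a signed measure with at most $r$ atoms. For each $p\in[1,\infty]$ and $s\in(0,1)$, there is a measurable set $A$ with*

$$
\operatorname{vol}(A)\le2(8\pi)^{d/2}\,\frac rs,\qquad\|g\,1_{A^c}\|_p\le s\|g\|_p.
$$

The weights of $Q$ may be arbitrarily large compared with $\|g\|_p$, so this does not follow from Gaussian tail bounds.

## 4 Mixture Reduction with Adaptive Moment Matching

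We first build a quadrature rule for a measure that occupies few cubes. We then decide which cubes of a general input to keep.

### 4.1 Computing the Quadrature Rule

Let $\rho\ge0$ have mass at most one. Suppose it is carried by $\Omega=\bigcup_{i\in J}B_i$, where $|J|\le h$ and $h$ is a positive integer. Fix $\theta\in(0,\frac12]$. If $\rho$ has at most $2h$ support points, we return $\rho$. Otherwise we select nodes with small average posterior variance, using the volume sampling bound of Guruswami and Sinop (2012).

**Lemma 4.1.** *There is a set $X$ of $2h$ support points of $\rho$ with $\int v_X\,d\rho\le2\tau_h(\rho)$. If $\rho$ has $n$ support points, $X$ can be found deterministically in $\mathrm{poly}(n)$ operations.*

A function in the reproducing kernel space of $k$ that vanishes on $X$ is bounded by its norm times $v_X^{1/2}$. We need a higher power of $v_X$, for functions that need not lie in that space. Both come from raising the multiplicity of the zeros by a constant. A function *vanishes to order $q$* at a point if all its derivatives of total order less than $q$ vanish there.

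**Lemma 4.2.** *Let $X\subset\mathbb R^d$ be finite, and let $\Psi$ be an entire function on $\mathbb C^d$ that vanishes to order $32d$ at each point of $X$. If $x\in\mathbb R^d$ and $|\Psi(x+z)|\le Me^{|z|^2}$ for all $z\in\mathbb C^d$, then*

$$
|\Psi(x)|\le CM\,v_X(x)^2.
$$

The constant does not depend on the number or position of the nodes.

We now choose the moments. With $X$ from Lemma 4.1, define

$$
a_i=\int_{B_i}v_X\,d\rho,\qquad a=\sum_{i\in J}a_i>0,\qquad\delta=\frac{\theta a}h,\qquad\ell_i=\Big\lceil\log_2\Big(1+\frac{a_i}\delta\Big)\Big\rceil.
$$

Expand a Gaussian around each lattice point $j$:

$$
\phi(y-x)=\sum_{\alpha\in\mathbb N_0^d}c_{j\alpha}(x)(y-j)^\alpha,\qquad c_{j\alpha}(x)=\frac{\partial^\alpha\phi(j-x)}{\alpha!}.\tag{2}
$$

Put $L=\lceil\log_2(1/\delta)\rceil$ and $I=\{(j,\alpha):\operatorname{dist}(j,J)\le L,\ |\alpha|\le L\}$. Define $\Phi:\mathbb R^d\to\mathbb R^I$ by

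$$
\Phi_{j\alpha}(x)=\omega_jc_{j\alpha}(x),\qquad\omega_j=e^{\operatorname{dist}(j,J)}.
$$

Let $U\subset\mathbb R^I$ be the subspace of vectors $u$ for which $\Psi_u=u\cdot\Phi$ vanishes to order $32d$ at each point of $X$ and to order $2\ell_i$ at each $i\in J$.

Write $Y(\nu)=\int\Phi\,d(\rho-\nu)$. We look for a measure $\nu\ge0$ on $\Omega$ that satisfies the equalities

$$
Y(\nu)\in U,\qquad\int_{B_i}v_X\,d\nu=a_i\quad(i\in J),\qquad\nu(\Omega)=\rho(\Omega),\tag{3}
$$

and the inequalities

$$
|Y_{j\alpha}(\nu)|\le\delta\qquad\text{for all }(j,\alpha)\in I.\tag{4}
$$

If $\rho$ is finitely supported, we restrict $\nu$ to its atoms. Otherwise, Tchakaloff's theorem gives a finitely supported measure on $\Omega\cap\operatorname{supp}\rho$ that satisfies (3) with $Y=0$, and we use its atoms. In both cases the feasible weights form a nonempty polytope. We return any vertex. There are many inequalities in (4), but the equalities (3) allow only $O(h)$ of them to be tight at once.

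**Proposition 4.3.** *The returned measure $\nu$ has at most $Ch\log^d(2/\theta)$ atoms, and*

$$
\|f_\rho-f_\nu\|_1\le C\theta\,\tau_h(\rho),\qquad\|f_\rho-f_\nu\|_\infty\le C\theta\,\tau_h(\rho)/h.\tag{5}
$$

*Moreover, for all $p\in[1,\infty]$,*

$$
\|f_\rho-f_\nu\|_p\le C\theta\,h^{1/p}\lambda_{h+1}(\rho).\tag{6}
$$

### 4.2 Computing the Reduced Mixture

For a general input, we keep the heaviest cubes, together with the cubes near the highest values of the remaining density. We compress the kept part and discard the rest. Algorithm 1 gives the details. Its constants $C_2$ and $C_3\ge2$ are fixed in Section S4.

> **Algorithm 1** Reduce$(\mu,m,\eta)$
>
> 1. Set $s=\eta/C_3$, $h_1=2C_1m$, $V=\lceil C_2m/s^2\rceil$ and $N=\lceil s^{-3}\rceil$.
> 2. Let $H_1$ consist of the $h_1$ heaviest cubes, and let $\rho_1$ be the restriction of $\mu$ to them. Set $F=f_{\mu-\rho_1}$ and $\beta=b_{h_1+1}$.
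> 3. Tile $\mathbb R^d$ by cells of side $1/N$. Among the cells with $F>\beta/N$ at the center, take the $VN^d$ with the largest center values, or all of them if there are fewer. Call their union $A_*$.
> 4. Let $H_2$ consist of the cubes within distance $2\sqrt{\log N}$ of $A_*$. Let $\rho$ be the restriction of $\mu$ to the cubes in $H_1\cup H_2$, and set $h=h_1+|H_2|$.
> 5. Return Match$(\rho,h,sm/h)$.

> **Algorithm 2** Match$(\rho,h,\theta)$
>
> 1. If $\rho$ has at most $2h$ support points, return $\rho$.
> 2. Select $X$ by Lemma 4.1, and form $\Phi$ and $U$.
> 3. Return a vertex of the polytope of nonnegative weights satisfying (3) and (4).

We count exact real operations: arithmetic, comparison, rounding, square roots, exponentials and logarithms.

**Theorem 4.4.** *Let $\mu$ be any probability measure on $\mathbb R^d$, let $m\ge1$, and let $\eta\in(0,1]$. Algorithm 1 defines a nonzero measure $\nu\ge0$, supported on at most $C\eta^{-3d-3}m$ points of $\operatorname{supp}\mu$, with the following properties.*

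*(a) For all $p\in[1,\infty]$ simultaneously,*

$$
\|f_\mu-f_\nu\|_p\le(1+\eta)\,E_{m,p}(\mu).
$$

*(b) Let $\bar\nu=\nu/\nu(\mathbb R^d)$. For every probability measure $Q$ with at most $m$ atoms,*

$$
\mathrm{TV}(f_\mu,f_{\bar\nu})\le(1+\eta)\,\mathrm{TV}(f_\mu,f_Q).
$$

*(c) Suppose $\mu$ is supported on $n\ge m$ points whose weights and pairwise distances are at least $\Delta\in(0,1)$. For fixed $d$, the algorithm is deterministic and uses $\mathrm{poly}(n,1/\eta,\log(1/\Delta))$ operations.*

## 5 Related Work

Moment matching is the standard way to approximate a Gaussian mixture by a finite one (Ghosal and van der Vaart, 2001; Zhang, 2009). Ma et al. (2024) determined the number of components needed on the line for the worst member of several classes, including compactly supported and subgaussian mixing distributions. Their lower bounds use low-rank approximation of trigonometric moment matrices. Lemma 3.1 follows the same principle, which is also central to the theory of Hankel operators (Adamyan et al., 1971; Janson et al., 1987). Our upper bounds match it for each individual distribution.

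For kernel density coresets, Phillips and Tai (2018) obtained nearly optimal worst-case sizes. Tai (2020) obtained size $O(1/\varepsilon)$ for the Gaussian kernel in fixed dimension, and Turner et al. (2020) built weighted coresets from Carathéodory's theorem. In kernel quadrature, Bach (2017), Belhadji et al. (2020) and Hayakawa et al. (2022) bounded the maximum mean discrepancy from above in terms of kernel eigenvalues. These bounds are not relative to the best rule for the given measure. Controlling a residual variance together with the test functions, as in (3), is a device of Hayakawa et al. (2022).

The closest comparisons with the best small mixture come from learning theory. Bhaskara et al. (2015) achieve additive $L^1$ error $\varepsilon$ with $O(m/\varepsilon^3)$ components. On the line, Liu et al. (2022) learn a distribution that is $\varepsilon$-close to an $m$-component mixture using $\tilde O(m)$ components, with error $\tilde O(\varepsilon)$. They allow unknown variances, which we do not. For a known common covariance, we remove the logarithmic factors from both the size and the error, in every fixed dimension.

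Two further ideas in our proofs are classical. Using $L^2$ estimates with a singular weight to trade multiplicity for growth goes back to Bombieri (1970), and Demailly (1992) used the Ohsawa–Takegoshi theorem at a point in a similar way. Counting the tight constraints of a polytope is the method of Beck and Fiala (1981).

## 6 Applications

### 6.1 Approximation Rates for Every Mixing Distribution

The quadrature rule shows that the first two bounds of Lemma 3.1 are sharp, up to constant factors in the size and the error.

**Theorem 6.1.** *There is an integer $K$, depending only on $d$, such that for every probability measure $\mu$ and every $m\ge1$,*

$$
K^{-1}E_{Km,1}(\mu)\le\sum_{j>m}\lambda_j(\mu)\le KE_{m,1}(\mu),
$$

$$
K^{-1}E_{Km,\infty}(\mu)\le\lambda_{m+1}(\mu)\le KE_{m,\infty}(\mu).
$$

*One nonnegative measure on $\operatorname{supp}\mu$ attains both bounds on $E_{Km,p}$.*

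Normalizing that measure at most doubles its $L^1$ error, so the first line also describes approximation by probability mixtures. For a data set of $n$ points, the $\lambda_j$ are the eigenvalues of the kernel matrix divided by $n$. The second line says that the smallest weighted coreset with sup-norm error of order $\varepsilon$ has about as many points as there are eigenvalues above $\varepsilon$. The worst-case size $O_d(1/\varepsilon)$ follows from $\lambda_{m+1}\le1/(m+1)$.

### 6.2 Agnostic Learning with Few Components

For an arbitrary distribution $P$ on $\mathbb R^d$, let $\mathrm{OPT}=\inf_Q\mathrm{TV}(P,f_Q)$, where $Q$ ranges over probability measures with at most $m$ atoms.

**Theorem 6.2.** *Fix $d$. Given $m$ and $\varepsilon\in(0,1)$, an algorithm uses $\mathrm{poly}(m/\varepsilon)$ independent samples from $P$ and $\mathrm{poly}(m/\varepsilon)$ operations, and returns a Gaussian location mixture $\hat f$ with at most $Cm$ components. With probability at least $0.9$,*

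$$
\mathrm{TV}(P,\hat f)\le16\,\mathrm{OPT}+\varepsilon.
$$

The algorithm fits a large mixture on a grid by linear programming and then applies Algorithm 1.

## 7 Conclusion

In fixed dimension, every Gaussian location mixture can be reduced to $O(m)$ of its own components with nearly the error of the best $m$-component approximation, in all $L^p$ norms at once. Our constants grow at least exponentially with $d$, and our operation count is for exact real arithmetic. Unequal covariances and relative guarantees in Kullback–Leibler divergence are not covered.

# Supplementary Material

## S1 Proofs of Lemmas 3.1–3.3

**Proof of Lemma 3.1.** Let $\chi_x\in L^2(\mathbb R^d)$ be the square root of the density of $N(x,2I)$. Then $\langle\chi_x,\chi_{x'}\rangle=k(x,x')$, and

$$
\chi_x(y)\chi_x(y')=(\phi*\phi)\Big(\frac{y+y'}2-x\Big)e^{-|y-y'|^2/16}.
$$

For a function $g$, let $T[g]$ be the operator on $L^2(\mathbb R^d)$ with kernel

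$$
(\phi*g)\Big(\frac{y+y'}2\Big)e^{-|y-y'|^2/16}.
$$

Thus $T[f_\sigma]=\int\chi_x\otimes\chi_x\,d\sigma(x)$. The nonzero eigenvalues of $T[f_\rho]$ are the nonzero $\lambda_j(\rho)$, and $T[f_Q]$ has rank at most $m$. Writing $s_j$ for singular values, Weyl's inequality gives

$$
\lambda_{m+j}(\rho)\le s_j(T[\xi]),\qquad j\ge1.\tag{7}
$$

Schur's test gives $\|T[g]\|_{\mathrm{op}}\le(16\pi)^{d/2}\|g\|_\infty$. For the trace norm, write $T[g]=\int g(x)W_x\,dx$. Each $W_x$ is conjugate by a translation to the operator $W_0$ with kernel

$$
(2\pi)^{-d/2}e^{-3|y|^2/16}\,e^{-3|y'|^2/16}\,e^{-y\cdot y'/8}.
$$

Expanding the last factor in monomials writes $W_0$ as a sum of rank-one operators. Their trace norms add up to

$$
(2\pi)^{-d/2}\int e^{-3|y|^2/8}e^{|y|^2/8}\,dy=2^{d/2}.
$$

Hence $\|T[g]\|_{\mathrm{tr}}\le2^{d/2}\|g\|_1$. With (7), these bounds prove the first two claims, and the third when $p=\infty$ or $\xi=0$.

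Otherwise put $t=m^{-1/p}\|\xi\|_p$, and split $\xi=\xi'+\xi''$ with $\xi'=\xi\,1_{\{|\xi|>t\}}$. Then $\|\xi'\|_1\le t^{1-p}\|\xi\|_p^p=mt$ and $\|\xi''\|_\infty\le t$. By (7),

$$
\lambda_{2m}(\rho)\le\frac1m\|T[\xi']\|_{\mathrm{tr}}+\|T[\xi'']\|_{\mathrm{op}}\le Ct.\qquad\square
$$

**Proof of Lemma 3.2.** Choose an integer $q>\sqrt d$ so large that

$$
\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-(q|j|-\sqrt d)^2/16}\le\tfrac12e^{-d/16},
$$

and set $C_1=q^d$. We may assume $b=b_{C_1r}>0$. Among the $C_1r$ heaviest cubes, some $r$ have centers that are congruent modulo $q$. Let $\mu_i$ be the conditional distributions of $\mu$ on these cubes $B_i$, and put $G_{ij}=\iint k\,d\mu_i\,d\mu_j$.

The diagonal entries of $G$ are at least $e^{-d/16}$, and each off-diagonal row sum is at most $\frac12e^{-d/16}$. Hence $G\succeq\frac12e^{-d/16}I$. For $u=\sum_iw_i1_{B_i}/\mu(B_i)$, we have $\|u\|_{L^2(\mu)}^2\le|w|^2/b$, so

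$$
\iint u(x)k(x,x')u(x')\,d\mu(x)\,d\mu(x')=w^\top Gw\ge\tfrac12e^{-d/16}\,b\,\|u\|_{L^2(\mu)}^2.
$$

These functions form a space of dimension $r$. The min–max principle gives $\lambda_r(\mu)\ge\frac12e^{-d/16}b$. $\square$

**Proof of Lemma 3.3.** Assume $g=\sum_{i\le r}w_i\phi(\cdot-x_i)\ne0$, and put $\kappa=(8\pi)^{d/2}$. With $\psi_i=\sqrt{\phi(\cdot-x_i)}$, the operator $S=\sum_iw_i\,\psi_i\otimes\psi_i$ has the symmetric kernel

$$
S(y,y')=g\Big(\frac{y+y'}2\Big)e^{-|y-y'|^2/8}.
$$

A change of variables gives $\int|S(y,y')|\,dy'=\kappa\,(\phi*|g|)(y)$.

For $t>0$, let $D=\{\phi*|g|\le t\}$. The operator $1_DS1_D$ has rank at most $r$. By Schur's test, its operator norm is at most $\kappa t$. Treating $\operatorname{sgn}(g)$ as a multiplication operator, we get

$$
\int_D|g|=\operatorname{tr}\big(\operatorname{sgn}(g)\,1_DS1_D\big)\le\|1_DS1_D\|_{\mathrm{tr}}\le\kappa rt.\tag{8}
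$$

Now take $W=\kappa r/s$, $t=W^{-1/p}\|g\|_p$ and $A=D^c\cup\{|g|>st\}$. Since $\|\phi*|g|\|_p\le\|g\|_p$, Markov's inequality gives $\operatorname{vol}(D^c)\le W$. For $p=\infty$, the set $D^c$ is empty. By (8), the set $D\cap\{|g|>st\}$ also has volume at most $W$. Thus $\operatorname{vol}(A)\le2W$. Finally, $|g|\le st$ on $A^c\subset D$, so

$$
\|g1_{A^c}\|_p\le(st)^{1-1/p}(\kappa rt)^{1/p}=st\,W^{1/p}=s\|g\|_p.\qquad\square
$$

## S2 Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** We give the argument of Guruswami and Sinop (2012) for a general measure. Let $S_r$ be the $r$th elementary symmetric function of the eigenvalues $\lambda_j(\rho)$. Fredholm's formula states that

$$
\int\det k(X,X)\,d\rho^{\otimes r}(X)=r!\,S_r.
$$

Take $r=2h$. Since $\rho$ has more than $r$ support points, $S_r>0$. Draw $X$ with density proportional to $\det k(X,X)$ with respect to $\rho^{\otimes r}$. Adding a point $x$ to $X$ multiplies the determinant by $v_X(x)$, so

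$$
\mathbb E\int v_X\,d\rho=(r+1)\frac{S_{r+1}}{S_r}.
$$

Each set of $r+1$ indices contains at least $r+1-h$ indices greater than $h$. Hence $(r+1-h)S_{r+1}\le S_r\,\tau_h(\rho)$. The expectation is therefore at most $\frac{2h+1}{h+1}\tau_h(\rho)\le2\tau_h(\rho)$.

Guruswami and Sinop also give a deterministic algorithm with polynomially many arithmetic operations. It selects $r\ge h$ columns of a matrix so that projection onto their span has squared Frobenius error at most $\frac{r+1}{r+1-h}$ times that of the best rank-$h$ approximation. For $\rho=\sum_iw_i\delta_{x_i}$, apply it to a matrix whose columns have Gram matrix $[\sqrt{w_iw_j}\,k(x_i,x_j)]$. The two squared errors are then $\int v_X\,d\rho$ and $\tau_h(\rho)$. $\square$

**Proof of Lemma 4.2.** By translation and scaling, assume $x=0$, $M=1$ and $\Psi(0)\ne0$. Apply (1) with $\varphi=\frac1{16}\log|\Psi|$ to obtain $G$.

Near a point $x'\in X$, the weight $e^{-\varphi(z)}$ is at least a positive multiple of $|z-x'|^{-2d}$. This function is not locally integrable in $\mathbb C^d$. The integral in (1) is finite, so $G$ vanishes on $X$.

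Consider the Fock space of entire functions with norm

$$
\|G\|_{\mathcal F}^2=(8\pi)^{-d}\int_{\mathbb C^d}|G(z)|^2e^{-|z|^2/8}\,dz.
$$

Its reproducing kernel is $e^{z\cdot\bar z'/8}$. For real $y$, the functions $\kappa_y(z)=e^{z\cdot y/8-|y|^2/16}$ satisfy $\langle\kappa_y,\kappa_{y'}\rangle=k(y,y')$, so they form a feature map of $k$. A function $G\in\mathcal F$ with $G(0)=1$ and $G|_X=0$ has inner product one with $\kappa_0$, and is orthogonal to $\kappa_y$ for all $y\in X$. By Cauchy–Schwarz, it satisfies

$$
1\le\|G\|_{\mathcal F}^2\,v_X(0).\tag{9}
$$

Since $\varphi(z)\le|z|^2/16$, we have $e^{-|z|^2/8}\le Ce^{-\varphi(z)}(1+|z|^2)^{-d-2}$. Thus (1) gives $\|G\|_{\mathcal F}^2\le C|\Psi(0)|^{-1/16}$. Together with (9), this yields

$$
|\Psi(0)|\le Cv_X(0)^{16}\le Cv_X(0)^2.\qquad\square
$$

## S3 Proof of Proposition 4.3

There is nothing to prove if $\rho$ itself is returned, so assume otherwise.

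**Step 1: test functions from $U$ are small.** For $y\in\mathbb R^d$ and $\zeta\in\mathbb C^d$, the entire extension of $\phi$ satisfies

$$
|\phi(y+\zeta)|\le e^{-|y+\operatorname{Re}\zeta|^2/2+|\operatorname{Im}\zeta|^2/2}\le e^{-|y|^2/4+|\zeta|^2/2}.
$$

Cauchy's estimate on the polydisc of radius two gives

$$
|c_{j\alpha}(x+z)|\le e^{4d}\,2^{-|\alpha|}e^{-|x-j|^2/4}e^{|z|^2}\qquad(x\in\mathbb R^d,\ z\in\mathbb C^d).
$$

Let $i\in J$ and $x\in B_i$. Since $\omega_j\le e^{|i-j|}$, it follows that

$$
\omega_j|c_{j\alpha}(x+z)|\le C\,2^{-|\alpha|}e^{-|i-j|}e^{|z|^2}\qquad\text{for all }j,\alpha.\tag{10}
$$

For $u\in\mathbb R^I$, put

$$
M_i(u)=\sum_{(j,\alpha)\in I}2^{-|\alpha|}e^{-|i-j|}|u_{j\alpha}|.
$$

Then $|\Psi_u(x+z)|\le CM_i(u)e^{|z|^2}$. By Cauchy–Schwarz, $M_i(u)^2\le C\sum_{j,\alpha}e^{-|i-j|}u_{j\alpha}^2$. Summing over $i$ gives

$$
\sum_{i\in J}M_i(u)^2\le C|u|^2,\tag{11}
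$$

where $|u|$ is the Euclidean norm.

Now let $u\in U$. Lemma 4.2 gives $|\Psi_u(x)|\le CM_i(u)v_X(x)^2$. In addition, the one-variable function $w\mapsto\Psi_u(i+w(x-i))$ is bounded by $CM_i(u)$ on $|w|\le2$ and vanishes to order $2\ell_i$ at zero. Schwarz's lemma gives $|\Psi_u(x)|\le CM_i(u)4^{-\ell_i}$. The geometric mean of the two bounds is

$$
|\Psi_u(x)|\le CM_i(u)\,2^{-\ell_i}v_X(x)\qquad(u\in U,\ x\in B_i).\tag{12}
$$

**Step 2: every solution of (3) has a small moment error.** Let $\nu\ge0$ satisfy (3), and write $Y=Y(\nu)\in U$. Both $\rho$ and $\nu$ give $v_X1_{B_i}$ the integral $a_i$, and $2^{-\ell_i}a_i\le\delta$. By (12) and (11),

$$
|Y|^2=\int\Psi_Y\,d(\rho-\nu)\le C\delta\sum_{i\in J}M_i(Y)\le C\delta\sqrt h\,|Y|.
$$

Therefore

$$
|Y|\le C\delta\sqrt h.\tag{13}
$$

**Step 3: a vertex is sparse.** Vanishing to order $q$ at a real point imposes at most $q^d$ real linear conditions on $u$. We also have

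$$
\ell_i\le\log_2(2/\theta)+\log_2(1+ha_i/a).
$$

Using $\log^d(1+t)\le Ct$ for $t\ge0$ and $\sum_ia_i=a$, we obtain

$$
\operatorname{codim}U\le2h(32d)^d+\sum_{i\in J}(2\ell_i)^d\le Ch\log^d(2/\theta).
$$

The system (3) consists of at most $\operatorname{codim}U+h+1$ linear equalities. By (13), at most $|Y|^2/\delta^2\le Ch$ of the inequalities (4) are tight. At a vertex, the number of positive weights is at most the number of these equalities and tight inequalities. This proves the bound on the number of atoms.

**Step 4: the density error.** Integrating (2) gives

$$
(f_\rho-f_\nu)(y)=\sum_{j,\alpha}\Big(\int c_{j\alpha}\,d(\rho-\nu)\Big)(y-j)^\alpha1_{B_j}(y).
$$

The function $(y-j)^\alpha1_{B_j}(y)$ has $L^1$ and $L^\infty$ norms at most $2^{-|\alpha|}$. Both measures have mass at most one. By (10), the terms outside $I$ contribute at most

$$
C\max_{i\in J}\sum_{(j,\alpha)\notin I}4^{-|\alpha|}e^{-|i-j|}\le C2^{-L}\le C\delta
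$$

to either norm.

The terms in $I$ have coefficients $Y_{j\alpha}/\omega_j$. The cubes are disjoint and $\omega_j\ge1$, so (4) bounds the sup norm of their sum by $2^d\delta$. Moreover,

$$
\sum_j\omega_j^{-2}\le\sum_{i\in J}\sum_je^{-2|i-j|}\le Ch.
$$

By Cauchy–Schwarz and (13), the $L^1$ norm of their sum is at most $C\sqrt h\,|Y|\le Ch\delta$. Since $h\delta=\theta a\le2\theta\tau_h(\rho)$, this proves (5).

**Step 5: the eigenvalue tail.** Apply what we have proved with $\theta$ equal to a small constant depending only on $d$. We get a measure with at most $r$ atoms, where $h\le r\le Ch$, and with $L^1$ error at most $2^{-d/2-1}\tau_h(\rho)$. Lemma 3.1 gives $\tau_r(\rho)\le\frac12\tau_h(\rho)$. Since $\tau_h(\rho)\le r\lambda_{h+1}(\rho)+\tau_r(\rho)$, we conclude that

$$
\tau_h(\rho)\le Ch\,\lambda_{h+1}(\rho).
$$

For arbitrary $\theta$, combine this with (5) and $\|g\|_p\le\|g\|_1^{1/p}\|g\|_\infty^{1-1/p}$ to obtain (6). $\square$

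## S4 Proof of Theorem 4.4

We use the notation of Algorithm 1. No constant $C$ in Steps 1–3 depends on $C_3$.

Every cube has mass at most $\beta$ under $\mu-\rho_1$. Hence

$$
\sup_y\int e^{-|y-x|^2/4}\,d(\mu-\rho_1)(x)\le C\beta.
$$

It follows that, for all $y$ and all $R\ge0$,

$$
F(y)+|\nabla F(y)|\le C\beta,\qquad\int_{|x-y|\ge R}\phi(y-x)\,d(\mu-\rho_1)(x)\le C\beta e^{-R^2/4}.\tag{14}
$$

If $\beta=0$, then $F=0$ and $A_*$ is empty. Otherwise, only finitely many cells qualify in line 3, because $F$ vanishes at infinity.

Fix $p$ and a signed measure $Q$ with at most $m$ atoms. Put $\xi=f_\mu-f_Q$, $\xi_+=\max(\xi,0)$ and $E=\|\xi\|_p$. Lemmas 3.1 and 3.2 give

$$
m^{1/p}\lambda_{2m}(\mu)\le CE,\qquad m^{1/p}\beta\le CE.\tag{15}
$$

**Step 1: the competitor misses $F$ outside a small set.** For $s'\in(0,\frac12]$, let $\nu_1=\mathrm{Match}(\rho_1,h_1,s')$. By (6) and (15),

$$
\|f_{\rho_1}-f_{\nu_1}\|_p\le Cs'E.
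$$

The function $g=f_Q-f_{\nu_1}$ has at most $Cm\log^d(2/s')\le Cm/s'$ components. It satisfies

$$
F=\xi+g+(f_{\nu_1}-f_{\rho_1}),
$$

and hence $\|g\|_p\le\|F\|_p+CE$.

Lemma 3.3 gives a set $A$ with $\|g1_{A^c}\|_p\le s'\|g\|_p$ and $\operatorname{vol}(A)\le C_2m/s'^2$. This defines $C_2$. Since $0\le F\le\xi_++|g|+|f_{\nu_1}-f_{\rho_1}|$,

$$
\|F1_{A^c}\|_p\le\|\xi_+\|_p+s'\|F\|_p+Cs'E.\tag{16}
$$

First take $s'=\frac12$. By (14) and (15), $\|F1_A\|_p\le C\beta m^{1/p}\le CE$. Adding this to (16) shows that $\|F\|_p\le CE$.

Now take $s'=s$. We obtain a set $A$ with

$$
\operatorname{vol}(A)\le V,\qquad\|F1_{A^c}\|_p\le\|\xi_+\|_p+CsE.\tag{17}
$$

**Step 2: the computed set $A_*$ is as good as $A$.** By (14), there is $\gamma$ with $\beta/N\le\gamma\le C\beta/N$ that bounds the oscillation of $F$ on every cell. If line 3 selects $VN^d$ cells, let $t=\max(t_0-\gamma,0)$, where $t_0$ is the smallest selected center value. Otherwise let $t=0$. In both cases,

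$$
F\ge t\ \text{ on }A_*,\qquad F\le t+2\gamma\ \text{ on }A_*^c.
$$

The discarded density satisfies $0\le f_{\mu-\rho}\le F$ everywhere. On $A_*$ it is at most $C\beta/N$, by line 4 and (14). Therefore

$$
f_{\mu-\rho}\le\Big(F1_{(A\cup A_*)^c}+t\,1_{A\setminus A_*}\Big)+\frac{C\beta}N\,1_{A\cup A_*}.
$$

If $t>0$, then $\operatorname{vol}(A_*)=V$, so $\operatorname{vol}(A\setminus A_*)\le\operatorname{vol}(A_*\setminus A)$. Since $F\ge t$ on $A_*\setminus A$, the function in parentheses has $L^p$ norm at most $\|F1_{A^c}\|_p$. The same holds trivially if $t=0$.

The last term has norm at most $C\beta s^3(2V)^{1/p}\le Cs\beta m^{1/p}\le CsE$. With (17), this gives

$$
\|f_{\mu-\rho}\|_p\le\|\xi_+\|_p+CsE.
$$

**Step 3: the total error.** Since $h\ge2m$, the bounds (6) and (15) give

$$
\|f_\rho-f_\nu\|_p\le C\,\frac{sm}h\,h^{1/p}\lambda_{2m}(\mu)\le Cs\,m^{1/p}\lambda_{2m}(\mu)\le CsE.
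$$

Adding the last two displays, and choosing $C_3$ large enough, we get

$$
\|f_\mu-f_\nu\|_p\le\|\xi_+\|_p+\frac\eta2\,\|\xi\|_p.\tag{18}
$$

The measure $\nu$ depends on neither $p$ nor $Q$. Taking the infimum over $Q$ proves (a).

For (b), note that $\nu(\mathbb R^d)=\rho(\mathbb R^d)\in(0,1]$, and

$$
\|f_{\bar\nu}-f_\nu\|_1=1-\nu(\mathbb R^d)\le\|f_\mu-f_\nu\|_1.
$$

Thus $\mathrm{TV}(f_\mu,f_{\bar\nu})\le\|f_\mu-f_\nu\|_1$. If $Q$ is a probability measure, then $\|\xi_+\|_1=\frac12\|\xi\|_1=\mathrm{TV}(f_\mu,f_Q)$. Now (18) with $p=1$ proves (b).

**Step 4: the size.** Each selected cell contributes at most $C\log^{d/2}N$ cubes to $H_2$. Hence

$$
h\le Cm\,s^{-3d-2}\log^{d/2}(2/s).
$$

By Proposition 4.3, the number of atoms of $\nu$ is at most $Ch\log^d(2h/(sm))\le Cm\,\eta^{-3d-3}$.

**Step 5: the number of operations.** By (14), each cell that qualifies in line 3 lies within distance $C\sqrt{\log N}$ of an atom. Lines 1–4 therefore take $\mathrm{poly}(n,1/\eta)$ operations.

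Suppose Algorithm 2 does not stop at its first line. Then $2h<n$, and some atom of $\rho$ lies outside $X$. Translate this atom to the origin and consider

$$
G(z)=\prod_{x\in X}\Big(1-\frac{z\cdot x}{|x|^2}\Big).
$$

This polynomial equals one at the origin and vanishes on $X$. It satisfies $|G(z)|\le(1+|z|/\Delta)^n$, so $\|G\|_{\mathcal F}^2\le\Delta^{-2n}(Cn)^n$. By (9) and the lower bound on the weights,

$$
a\ge\Delta^{2n+1}(Cn)^{-n}.
$$

Thus $L$ and $|I|\le h(2L+1)^{2d}$ are polynomial in $n$, $1/\eta$ and $\log(1/\Delta)$.

The entries of $\Phi$ and their derivatives are Hermite polynomials times Gaussians, and can be evaluated by recurrence. The equations of $U$ are these derivatives at the prescribed points.

To find a vertex, start from the feasible weights of $\rho$. While some nonzero direction preserves all equalities and tight constraints, move along it until a new constraint becomes tight. Each move raises the rank of the active constraints, so there are at most $n$ moves. Each needs one Gaussian elimination. Together with Lemma 4.1, this proves (c). $\square$

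## S5 Proofs of Theorems 6.1 and 6.2

**Proof of Theorem 6.1.** The right-hand inequalities follow from Lemma 3.1.

For the left-hand ones, take $\rho_1$, $h_1$ and $F$ as in Algorithm 1, and let $\nu=\mathrm{Match}(\rho_1,h_1,\frac12)$. This measure has at most $Cm$ atoms. By (5) and (6),

$$
\|f_{\rho_1}-f_\nu\|_1\le C\tau_m(\mu),\qquad\|f_{\rho_1}-f_\nu\|_\infty\le C\lambda_{m+1}(\mu).
$$

Since $h_1\ge C_1(m+1)$, Lemma 3.2 and (14) give

$$
\|F\|_1=\sum_{i>h_1}b_i\le C_1\sum_{r>m}b_{C_1r}\le C\tau_m(\mu),\qquad\|F\|_\infty\le C\beta\le C\lambda_{m+1}(\mu).
$$

The triangle inequality completes the proof. $\square$

**Proof of Theorem 6.2.** We obtain error $16\,\mathrm{OPT}+C\varepsilon$ and then rescale $\varepsilon$. Fix a probability measure $Q$ with at most $m$ atoms and $\mathrm{TV}(P,f_Q)\le\mathrm{OPT}+\varepsilon$. Choose $R=C\sqrt{\log(2/\varepsilon)}\ge\sqrt d$ so that $\phi$ has mass at most $\varepsilon$ outside the ball of radius $R$.

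*A grid of candidate centers.* Draw $\lceil(m/\varepsilon)\log(20m)\rceil$ samples. Let $\Gamma$ consist of the points of $\varepsilon\mathbb Z^d$ within distance $2R$ of a sample. Call an atom of $Q$ *visible* if the ball of radius $R$ around it has $P$-mass at least $\varepsilon/m$. With probability at least $0.95$, the ball of every visible atom contains a sample.

The balls of the other atoms have total $P$-mass at most $\varepsilon$. Those atoms therefore have total weight at most $\mathrm{OPT}+3\varepsilon$. Move each visible atom to a nearest grid point, which lies in $\Gamma$, and move the others anywhere in $\Gamma$. The resulting measure $Q'$ satisfies

$$
\mathrm{TV}(f_{Q'},f_Q)\le\mathrm{OPT}+C\varepsilon,\qquad\mathrm{TV}(f_{Q'},P)\le2\,\mathrm{OPT}+C\varepsilon.
$$

*A histogram fit.* Partition $\mathbb R^d$ into the grid cells of side $\varepsilon$ that meet the $3R$-neighborhood of the samples, and one remainder set. This partition $\mathcal A$ has $\mathrm{poly}(m/\varepsilon)$ parts. Write $\mathrm{TV}_{\mathcal A}$ for total variation restricted to it.

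For any probability measure $\mu$ on $\Gamma$, the density $f_\mu$ has mass at most $\varepsilon$ on the remainder set, and $\|\nabla f_\mu\|_1\le\sqrt d$. By the $L^1$ Poincaré inequality, replacing $f_\mu$ by its average on each grid cell changes it by at most $C\varepsilon$ in $L^1$. Hence

$$
\mathrm{TV}(f_\mu,f_{Q'})\le\mathrm{TV}_{\mathcal A}(f_\mu,f_{Q'})+C\varepsilon.
$$

Draw $C|\mathcal A|/\varepsilon^2$ fresh samples. With probability at least $0.95$, their empirical distribution $\hat P$ satisfies $\mathrm{TV}_{\mathcal A}(\hat P,P)\le\varepsilon$.

Minimize $\mathrm{TV}_{\mathcal A}(f_\mu,\hat P)$ to within $\varepsilon$ over probability measures $\mu$ on $\Gamma$. This is a linear program whose coefficients are needed only to inverse-polynomial accuracy. Round the weights to multiples of $1/\lceil|\Gamma|/\varepsilon\rceil$, keeping their sum, at a cost of at most $\varepsilon$. Since $Q'$ is feasible,

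$$
\mathrm{TV}(f_\mu,f_{Q'})\le2\,\mathrm{TV}(P,f_{Q'})+C\varepsilon\le4\,\mathrm{OPT}+C\varepsilon.
$$

Thus $\mathrm{TV}(f_\mu,f_Q)\le5\,\mathrm{OPT}+C\varepsilon$.

*Reduction.* If $\mu$ has at most $m$ atoms, return $\hat f=f_\mu$. Otherwise apply Theorem 4.4 with $\eta=1$ and return $\hat f=f_{\bar\nu}$. The nonzero weights and pairwise distances of $\mu$ are at least inverse-polynomial in $m/\varepsilon$, so this takes $\mathrm{poly}(m/\varepsilon)$ operations. The output has at most $Cm$ components, and

$$
\mathrm{TV}(\hat f,P)\le3\,\mathrm{TV}(f_\mu,f_Q)+\mathrm{TV}(f_Q,P)\le16\,\mathrm{OPT}+C\varepsilon.\qquad\square
$$
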